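# Newsvendor Optimization with Relative Regret: A Short Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Zhang and Ye determined the newsvendor order that minimizes the worst ratio of expected cost to optimal expected cost, when the demand is described by its mean together with either a bounded support or its standard deviation. We give one short, elementary proof of both theorems. As in their work, the costs and the mean are positive, the data are nondegenerate, and in the second model demands and orders range over the real line. The proof bounds the expected cost from below by two straight lines. The two models then differ only in whether Markov's inequality or the Cauchy–Schwarz inequality is applied. No duality theory and no prior reduction to two-point distributions is needed.

## 1 Introduction

A newsvendor buys $q$ units at unit cost $c$ and then meets a random demand $z$ with distribution $f$. Each leftover unit costs $p$ and each unit of unmet demand costs $t$, so the expected cost is

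$$G_f(q)=cq+tE(z-q)^++pE(q-z)^+ .$$

Suppose that $f$ is only known to lie in a class $H$. Two classes concern us. The class $H(\mu,[A,B])$ consists of the distributions on $[A,B]$ with mean $\mu$. The class $H(\mu,\sigma)$ consists of the distributions on the real line with mean $\mu$ and standard deviation $\sigma$.

Scarf [6] minimized the worst expected cost given two moments, and Gallego and Moon [1] shortened his proof by means of the Cauchy–Schwarz inequality. Yue, Chen and Wang [7] and Perakis and Roels [5] minimized the worst additive regret. Zhu, Zhang and Ye [8] studied the Relative Expected Value of Distribution (REVD),

$$REVD_f(q)=\frac{G_f(q)}{\min_{\hat q}G_f(\hat q)},\qquad REVD_{max}(q)=\sup_{f\in H}REVD_f(q).$$

Their two main theorems, one for each class, express the minimum of $REVD_{max}$ and the minimizing order through an explicit maximization in two variables. We prove both, as Theorems 1 and 2.

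Throughout, orders range over the real line, as in problem (1) of [8], and

$$0<c<t,\qquad p>0,\qquad \mu>0,\qquad A<\mu<B\ \text{ or }\ \sigma>0\ \text{ (according to the class)}. \tag{1}$$

The boundary cases $t=c$, $p=0$, $\mu\in\{A,B\}$ and $\sigma=0$ are excluded because the formulas of [8] divide by zero there.

The only earlier proofs we know are those of [8], where the two classes are treated separately. For $H(\mu,[A,B])$, they dualize an infinite linear fractional program, solve the dual in four cases for every pair $(q,\hat q)$, and then optimize over $\hat q$. For $H(\mu,\sigma)$, they reduce to two-point distributions, either by adapting a theorem of [7] or by a second duality argument, and then examine six cases.

We replace all of these steps by one observation, Lemma 1. A convex cost lies above both its tangent at $q$ and its asymptote. The intersection of these two lines bounds the optimal cost, so the competing order $\hat q$ never has to be found. The class $H$ is then needed only to bound the probability of one event in terms of the conditional mean demand on that event. A single identity, in Lemma 2, completes the minimization over $q$.

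Several ingredients have earlier sources. The extremal two-point distributions, the one-variable formulas for $REVD_{max}$, and the idea of balancing an increasing branch against a decreasing one appear in [8], following [5, 7]. Bounding relative error through the slope of the cost at $q$ is an idea of Levi, Roundy and Shmoys [3] in the sampling setting. The inequality behind Lemma 1 is an instance of conditional Jensen. The Cauchy–Schwarz bound on a conditional mean is classical; see Mallows and Richter [4], and van Eekelen [2] for a duality approach to such bounds. Our contribution is to show that these elementary estimates already give the exact answer for both classes. No result from the cited papers is assumed.

## 2 Min-Max REVD with mean and support

We start with a normalization that serves both classes. For a scale $s>0$, put

$$Z=\frac{z-\mu}{s},\quad \theta=\frac{q-\mu}{s},\quad \alpha=\frac{t-c}{p},\quad \beta=\frac{p+c}{p},\quad \kappa=\frac{c\mu}{ps}.$$

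Since $EZ=0$, we have $\theta=E(\theta-Z)^+-E(Z-\theta)^+$. Hence $G_f(q)/(ps)$ equals

$$L(\theta)=\kappa+\alpha E(Z-\theta)^++\beta E(\theta-Z)^+=\kappa-\alpha\theta+(\alpha+\beta)E(\theta-Z)^+, \tag{2}$$

and $REVD_f(q)$ equals $R_Z(\theta):=L(\theta)/\min L$. This ratio is unchanged by the *reflection*

$$(Z,\theta,\alpha,\beta,\kappa)\mapsto(-Z,-\theta,\beta,\alpha,\kappa).$$

The following lemma is proved in Appendix 6.1.

**Lemma 1.** *Let $\alpha,\beta,\kappa>0$ and $EZ=0$. Let $D$ be an event whose probability $w$ satisfies $m:=(\alpha+\beta)w-\alpha\ge0$, and put $u=-E[Z\mid D]$.*

*(a) If $D=\{Z\le\theta\}$, then $u\ge0$, $\theta+u\ge0$ and*

$$R_Z(\theta)\le 1+\frac{m(\theta+u)}{\kappa+\alpha u}.$$

*(b) If $Z\ge-u$ almost surely, then for every $\theta$,*

$$R_Z(\theta)\ge 1+\frac{m(\theta+u)}{\kappa+\alpha u}.$$

For any $Z$ and $\theta$, either $\Pr(Z\le\theta)\ge\frac{\alpha}{\alpha+\beta}$ or $\Pr(Z\ge\theta)\ge\frac{\beta}{\alpha+\beta}$. So part (a) always applies, either directly or after reflection.

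Now let $H=H(\mu,[A,B])$ and $s=\mu$. Then $\kappa=\beta-1$ and $-a\le Z\le b$, where

$$a=\frac{\mu-A}{\mu},\qquad b=\frac{B-\mu}{\mu}.$$

Reflection exchanges $a$ and $b$, and therefore exchanges the two functions

$$P(u)=\frac{\beta b-\alpha u}{(b+u)(\kappa+\alpha u)}\quad\text{on } I=\Big[0,\min\big(a,\tfrac{\beta}{\alpha}b\big)\Big],$$

$$Q(v)=\frac{\alpha a-\beta v}{(a+v)(\kappa+\beta v)}\quad\text{on } J=\Big[0,\min\big(b,\tfrac{\alpha}{\beta}a\big)\Big].$$

*Upper bound.* In the situation of Lemma 1(a), we have $u\le a$ and Markov's bound

$$wu=E[Z1_{D^c}]\le b(1-w).$$

Thus $w\le\frac{b}{b+u}$, which gives $0\le m\le\frac{\beta b-\alpha u}{b+u}$. It follows that $u\in I$ and $R_Z(\theta)\le1+P(u)(\theta+u)$.

*Lower bound.* Given $u\in I$, let $Z=-u$ with probability $\frac{b}{b+u}$ and $Z=b$ otherwise. This variable has mean zero and lies in $[-a,b]$. Lemma 1(b) with $D=\{Z=-u\}$ gives $R_Z(\theta)\ge1+P(u)(\theta+u)$ for every $\theta$.

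These two bounds and their reflections show that $REVD_{max}(q)=1+\Phi(\theta)$, where

$$\Phi(\theta)=\max\Big\{\max_{u\in I}P(u)(\theta+u),\ \max_{v\in J}Q(v)(v-\theta)\Big\}. \tag{3}$$

So $\Phi$ is the upper envelope of a family of rising lines and a family of falling lines. The next lemma, proved in Appendix 6.2, says that its lowest point is the highest crossing of a rising line with a falling one.

**Lemma 2.** *Let $I,J\subset[0,\infty)$ be compact intervals of positive length. Let $P$ on $I$ and $Q$ on $J$ be continuous, and positive in the interiors. Put*

$$h(u,v)=\frac{(u+v)P(u)Q(v)}{P(u)+Q(v)},\qquad \vartheta(u,v)=\frac{vQ(v)-uP(u)}{P(u)+Q(v)}, \tag{4}$$

*with $h=0$ where $P(u)=Q(v)=0$. Then $h$ is continuous on $I\times J$. At every maximizer $(u^*,v^*)$ of $h$, both $P(u^*)$ and $Q(v^*)$ are positive, $\vartheta(u^*,v^*)$ is the unique minimizer of (3), and $\min\Phi=h(u^*,v^*)$.*

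To recover the notation of [8], write $x=v$ and $y=u$, and multiply the numerators and denominators in (4) by $(y+b)(\kappa+\alpha y)(x+a)(\kappa+\beta x)$. This turns $Q(x)$ and $P(y)$ into

$$U=(y+b)(\alpha a-\beta x)(\beta-1+\alpha y),\qquad V=(x+a)(\beta b-\alpha y)(\beta-1+\beta x),$$

and proves the first theorem.

**Theorem 1** ([8, Theorem 1]). *Assume (1) and let $H=H(\mu,[A,B])$. The function*

$$g(x,y)=1+\frac{(x+y)(\alpha a-\beta x)(\beta b-\alpha y)}{U+V},$$

*with $g=1$ where $U=V=0$, attains its maximum over $0\le x\le\min(\frac\alpha\beta a,b)$, $0\le y\le\min(a,\frac\beta\alpha b)$. For any maximizer $(x^*,y^*)$, the unique minimizer of $REVD_{max}$ is*

$$q^e=(1+\theta^e)\mu,\qquad \theta^e=\frac{xU-yV}{U+V}\bigg|_{(x^*,y^*)},$$

*and $REVD_{max}(q^e)=g(x^*,y^*)$.*

Since $\theta^e$ is a weighted average of $-y^*$ and $x^*$, the order $q^e$ lies in $[A,B]$.

## 3 Min-Max REVD with mean and standard deviation

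Let $H=H(\mu,\sigma)$ and $s=\sigma$. Then $EZ^2=1$ and $\kappa=(\beta-1)\lambda$, where $\lambda=\mu/\sigma$. The two functions exchanged by reflection are now

$$P(u)=\frac{\beta-\alpha u^2}{(1+u^2)(\kappa+\alpha u)}\quad\text{on } I=\big[0,\sqrt{\beta/\alpha}\,\big],$$

$$Q(v)=\frac{\alpha-\beta v^2}{(1+v^2)(\kappa+\beta v)}\quad\text{on } J=\big[0,\sqrt{\alpha/\beta}\,\big].$$

*Upper bound.* In the situation of Lemma 1(a), the Cauchy–Schwarz inequality gives

$$0\le wu=E[Z(w-1_D)]\le\sqrt{w(1-w)}.$$

Thus $w\le\frac1{1+u^2}$, which gives $0\le m\le\frac{\beta-\alpha u^2}{1+u^2}$. It follows that $u\in I$ and $R_Z(\theta)\le1+P(u)(\theta+u)$.

*Lower bound.* Given $u\in I$ with $u>0$, let $Z=-u$ with probability $\frac1{1+u^2}$ and $Z=1/u$ otherwise. This variable has mean zero and variance one. Lemma 1(b) with $D=\{Z=-u\}$ gives $REVD_{max}(q)\ge1+P(u)(\theta+u)$. By continuity, this inequality also holds at $u=0$.

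With the reflected bounds, we again have $REVD_{max}(q)=1+\Phi(\theta)$, and Lemma 2 solves the problem. To recover the notation of [8], substitute

$$x=\frac{\beta-\alpha u^2}{1+u^2},\qquad y=\frac{\alpha-\beta v^2}{1+v^2}.$$

These are continuous decreasing bijections from $I$ onto $[0,\beta]$ and from $J$ onto $[0,\alpha]$. For $u,v>0$ we have

$$r_1:=\sqrt{\frac{\alpha+x}{\beta-x}}=\frac1u,\qquad r_2:=\sqrt{\frac{\beta+y}{\alpha-y}}=\frac1v,\qquad P(u)=\frac{xr_1}{\alpha+\kappa r_1},\qquad Q(v)=\frac{yr_2}{\beta+\kappa r_2}.$$

Multiply the numerators and denominators in (4) by $(\alpha+\kappa r_1)(\beta+\kappa r_2)$. The common denominator becomes

$$\Delta=r_1(\beta+\kappa r_2)x+r_2(\alpha+\kappa r_1)y,$$

and the second theorem follows.

**Theorem 2** ([8, Theorem 2]). *Assume (1) and let $H=H(\mu,\sigma)$, with demands and orders on the real line. The function*

$$g(x,y)=1+\frac{(r_1+r_2)xy}{\Delta}$$

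*attains its maximum over $0\le x\le\beta$, $0\le y\le\alpha$. For any maximizer $(x^*,y^*)$, the unique minimizer of $REVD_{max}$ is*

$$q^e=\mu+\theta^e\sigma,\qquad \theta^e=\frac{(\alpha+\kappa r_1)y-(\beta+\kappa r_2)x}{\Delta}\bigg|_{(x^*,y^*)},$$

*and $REVD_{max}(q^e)=g(x^*,y^*)$. On the boundary of the rectangle the expressions are read by continuity, that is, through (4).*

**Remark.** In both theorems the maximizer is itself unique. On the interval where $P>0$, the function $1/P$ is a power series in $u$ with positive coefficients, so it is strictly convex. Put $\rho=\min\Phi>0$. Then $\rho/P(u)-u-\theta^e$ is strictly convex and, by (3), nonnegative, so it has at most one zero. By (6) in the Appendix, every $u^*$ is a zero. The same argument applies to $v^*$.

## 4 Numerical examples

Both examples can be checked by hand.

### 4.1 Given mean $\mu$ and standard deviation $\sigma$

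Take $p=c=1$, $t=11$ and $\mu=2\sigma$, so that $\alpha=10$ and $\beta=\kappa=2$. At $\theta=\frac12$,

$$P(u)\big(\tfrac12+u\big)\le\frac{\frac12+u}{1+5u}\le\frac12,\qquad Q(v)\big(v-\tfrac12\big)=\frac12-\frac{3(v-1)^2(v+2)}{2(1+v^2)(1+v)}\le\frac12 .$$

Also $h(0,1)=\frac12$. By Lemma 2, the min-max REVD is exactly $\frac32$, and $q^e=\mu+\sigma/2$. Here $(x^*,y^*)=(2,4)$, so $x^*=\beta$ and $r_1$ is infinite. The boundary convention in Theorem 2 is therefore needed.

### 4.2 Given mean $\mu$ and support $[A,B]$

Take $a=b=1$ and $\alpha=\beta=2$. Then $P=Q$, so $\Phi$ is even and $q^e=\mu$. The min-max REVD is

$$1+\max_{0\le u\le1}\frac{2u(1-u)}{(1+u)(1+2u)}=11-4\sqrt6\approx1.202,$$

attained at $u=(\sqrt6-1)/5\approx0.2899$. Both numbers agree with those reported in [8].

## 5 Conclusions and Future Work

Both theorems of [8] follow from two supporting lines of the cost function and one identity for crossing lines. Beyond the mean, the information about demand enters only through a sharp bound on the probability of an event with a given conditional mean. It would be natural to try the argument on other classes in which such a bound is attained by an atom at the end of the support.

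## 6 Appendix

### 6.1 Proof of Lemma 1

Note that $w>0$ because $m\ge0$. For every real $\eta$, the quantity $E(\eta-Z)^+$ is at least $E[(\eta-Z)1_D]=w(\eta+u)$, and it is also at least $0$. Inserting these two bounds in (2) gives

$$L(\eta)\ge\kappa+\alpha u+m(\eta+u),\qquad L(\eta)\ge\kappa+\alpha u-\alpha(\eta+u). \tag{5}$$

One of $m(\eta+u)$ and $-\alpha(\eta+u)$ is nonnegative, so $\min L\ge\kappa+\alpha u$.

(a) Conditioning on $\{Z\le\theta\}$ gives a mean that is at most $\theta$ and at most $EZ=0$. Hence $\theta+u\ge0$ and $u\ge0$. Since $(\theta-Z)^+=(\theta-Z)1_D$, the first inequality in (5) is an equality at $\eta=\theta$. Divide it by $\min L\ge\kappa+\alpha u>0$.

(b) If $Z\ge-u$, then (2) gives $L(-u)=\kappa+\alpha u$, so $\min L=\kappa+\alpha u$. Divide the first inequality in (5), at $\eta=\theta$, by this positive number. ∎

### 6.2 Proof of Lemma 2

The bound $0\le h(u,v)\le(u+v)P(u)$ shows that $h$ is continuous even where its denominator vanishes. Let $(u^*,v^*)$ be a maximizer and put $\rho=h(u^*,v^*)$. Since $h>0$ in the interior of $I\times J$, the numbers $\rho$, $P(u^*)$ and $Q(v^*)$ are positive. With $\theta^*=\vartheta(u^*,v^*)$, formula (4) gives

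$$P(u^*)(\theta^*+u^*)=Q(v^*)(v^*-\theta^*)=\rho. \tag{6}$$

Thus a strictly rising line and a strictly falling line of (3) pass through $(\theta^*,\rho)$. Hence $\Phi(\theta^*)\ge\rho$, and $\Phi(\theta)>\rho$ for all $\theta\ne\theta^*$.

It remains to show that $\Phi(\theta^*)\le\rho$. For all $(u,v)\in I\times J$, the inequality $h(u,v)\le\rho$ gives

$$Q(v)\big[P(u)(\theta^*+u)-\rho\big]+P(u)\big[Q(v)(v-\theta^*)-\rho\big]=(u+v)P(u)Q(v)-\rho\big(P(u)+Q(v)\big)\le0 .$$

At $v=v^*$ the second bracket vanishes by (6), so $P(u)(\theta^*+u)\le\rho$ for every $u\in I$. At $u=u^*$ the first bracket vanishes, so $Q(v)(v-\theta^*)\le\rho$ for every $v\in J$. Therefore $\Phi(\theta^*)=\rho$. ∎
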